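# Exclude, Do Not Identify: Tight Bounds on the Quantum Advantage in Realizable PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum example presents the training distribution in superposition. In distribution-free binary and multiclass classification, such examples save at most a constant factor of the realizable sample complexity. We show that this fails for list learning, and we determine by how much. Consider all labelings of $d$ inputs by $K=\ell+1$ labels, learned with lists of size $\ell$ at constant confidence. For $d\gtrsim K^5$ and $\varepsilon\lesssim 1/K$, the classical and quantum sample complexities are

$$\Theta\Big(\frac{d}{K\varepsilon}\Big)\qquad\text{and}\qquad\Theta\Big(\frac{d}{K\varepsilon\log^3K}\Big).$$

The quantum learner uses interference to exclude a label at inputs that a classical sample would rarely contain.

The cubic logarithm is a universal limit. We convert any realizable quantum learner into a classical one, at the cost of a constant factor in the error and a class-independent additive number of samples. The sample size is multiplied by $O(1)$ for bounded metric losses, by $O(\log^3(\ell+1))$ for $\ell$-lists, and by $O(\log^3(1/\varepsilon))$ for every bounded loss under which each label has a zero-loss prediction. One fixed problem attains the last factor at every small $\varepsilon$. If the quantum learner is told the input marginal, the tight factors become $1$, $\ell$, and $1/\varepsilon$.

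## 1 Introduction

A list learner outputs at most $\ell$ labels at each input and errs if it leaves out the true one. Finiteness of the $\ell$-DS dimension $d$ characterizes learnability (Charikar & Pabbaraju, 2023), and the minimax realizable sample complexity is $\Theta((d+\log(1/\delta))/\varepsilon)$ for every $\ell$ (Dewasurendra, 2026; Pabbaraju, 2026). Dewasurendra also solves list transduction exactly. He finds that randomization is worth a factor of $\ell+1$ on a single input with $\ell+1$ labels. In that example the learner never needs to know the label. It only needs to name a wrong one.

Naming a wrong hypothesis is known in quantum information as state exclusion. It can sometimes be done without error even when the candidate states are nearly identical (Caves et al., 2002; Pusey et al., 2012; Bandyopadhyay et al., 2014). This suggests using lists to revisit a basic question: do the quantum examples of Bshouty & Jackson (1999) ever reduce distribution-free sample complexity?

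For classification the answer is no. Arunachalam & de Wolf (2018) matched the classical binary rate with a quantum lower bound. Mohan & Tewari (2025) proved a multiclass lower bound in terms of the Natarajan dimension. Senge (2026) reports one in terms of the DS dimension, which matches the upper bound of Pabbaraju (2026). Savings are known after the model is changed, for instance by fixing the form of the marginal (Arunachalam et al., 2020) or by supplying the preparation circuit and its inverse (Salmon et al., 2024; see also Isogai et al., 2026).

We keep the standard model. The learner receives only copies of the example, the marginal is arbitrary and unknown, and the output is unrestricted. We prove an unbounded separation in this model, to our knowledge the first for realizable learning. We also prove that it has the largest possible order.

The learner works with amplitudes. Given $n$ examples, an input of mass $p$ has amplitude of order $\alpha=\sqrt{np}$. A classical learner gains little there unless $\alpha$ is of order one. We build a measurement whose miss probability is about $e^{-\alpha^2}G(\alpha)^2/(\ell+1)$, for a polynomial $G$ with $G(0)=1$. The small prefactor leaves room for degree $k\asymp\log\ell$. Since $\alpha$ is unknown, $G$ must be small on an interval of length about $\sqrt k$. A Chebyshev polynomial achieves this from $\alpha\asymp k^{-3/2}$ onward. Squaring the amplitude gives the factor $k^3$.

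The converse uses the same polynomials. A classical leave-one-out learner can simulate a quantum example in which the test point has amplitude zero. Chebyshev extrapolation bounds its error by the error at amplitudes between about $k^{-3/2}$ and $\sqrt k$, plus a remainder that is exponentially small in $k$. A rounding step removes the remainder once it falls below a threshold determined by the loss.

Several tools come from earlier work. Exclusion of equiangular states, which underlies our known-marginal learner, is analyzed by Johnston et al. (2025). Coherent states and phase references are standard in quantum optics (Bartlett et al., 2007). Chebyshev polynomials play a similar role in estimating the unseen part of a distribution (Wu & Yang, 2019), and our converse is in the spirit of the polynomial method (Beals et al., 2001). The passage from leave-one-out error to a PAC guarantee combines the martingale argument of Aden-Ali et al. (2023) with the selection step of Dewasurendra (2026).

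**Contributions.** All results concern realizable learning, with quantum learners evaluated at constant confidence.

- A black-box conversion of quantum learners into classical learners (Theorem 1).
- Matching list classes, with an advantage of $\Theta(\log^3(\ell+1))$ for unknown marginals and $\Theta(\ell)$ for known marginals (Theorem 2).
- A single problem with advantages $\Theta(\log^3(1/\varepsilon))$ and $\Theta(1/\varepsilon)$ in these two settings (Theorem 3).

| Loss | Unknown marginal | Known marginal |
|---|---|---|
| Bounded metric | $\Theta(1)$ | $\Theta(1)$ |
| $\ell$-list, $\varepsilon\lesssim1/\ell$ | $\Theta(\log^3(\ell+1))$ | $\Theta(\ell)$ |
| General bounded | $\Theta(\log^3(1/\varepsilon))$ | $\Theta(1/\varepsilon)$ |

Table 1: Largest factor saved by quantum examples, up to a constant factor in the error and the additive terms of Theorem 1.

## 2 Setup and main results

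Let $\mathcal X,\mathcal Y,\mathcal A$ be countable sets of inputs, labels, and actions. A problem consists of a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and a loss $L:\mathcal A\times\mathcal Y\to[0,1]$. We assume throughout that each label has an action of loss zero. For the $\ell$-list loss, actions are sets of at most $\ell$ labels and $L(a,y)=\mathbf 1\{y\notin a\}$.

A marginal $p$ and a target $h\in\mathcal H$ determine the error of a predictor $g:\mathcal X\to\mathcal A$ and the quantum example:

$$\operatorname{err}(g)=\sum_xp(x)L(g(x),h(x)),\qquad \psi_{p,h}=\sum_x\sqrt{p(x)}\,|x,h(x)\rangle .$$

A quantum learner with $n$ examples is a measurement (POVM) of $\psi_{p,h}^{\otimes n}$ whose outcome is a predictor. Computation is unrestricted. We use three sample complexities. Each is the least $n$ that guarantees error at most $\varepsilon$ for all $p$ and $h$.

- $m_{\rm c}(\varepsilon,\delta)$ refers to randomized classical learners with failure probability at most $\delta$. We write $m_{\rm c}(\varepsilon)=m_{\rm c}(\varepsilon,1/4)$.
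- $m_{\rm q}(\varepsilon)$ refers to quantum learners with failure probability at most $1/4$.
- $m_{\rm q}^{\rm kn}(\varepsilon)$ is the same, except that the measurement may depend on $p$.

Measuring a quantum example in the standard basis gives a classical example, so $m_{\rm q}^{\rm kn}\le m_{\rm q}\le m_{\rm c}$. Logarithms are natural unless a base is shown, and all implicit constants are universal.

**Theorem 1 (Limits of quantum examples).** *There is a universal constant $C$ with the following property. Fix a problem and $\varepsilon,\delta\in(0,1/2]$. Let $\kappa$ be any applicable value among*

$$\kappa=\begin{cases}2&\text{if }\mathcal A=\mathcal Y\text{ and }L\text{ is a metric},\\ \ell+1&\text{if }L\text{ is the }\ell\text{-list loss},\\ 1/\varepsilon&\text{for every }L.\end{cases}$$

*Then*

$$m_{\rm c}(C\varepsilon,\delta)\le C\Big(m_{\rm q}(\varepsilon)\log^3\kappa+\frac{\log^4\kappa+\log(1/\delta)}{\varepsilon}\Big),\tag{1}$$

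$$m_{\rm c}(C\varepsilon,\delta)\le C\Big(\kappa\,m_{\rm q}^{\rm kn}(\varepsilon)+\frac{\log(1/\delta)}{\varepsilon}\Big).\tag{2}$$

**Theorem 2 (Tight advantage for lists).** *There are universal constants $c_0,C_0>0$ with the following property. Let $\ell\ge1$, $K=\ell+1$, $d\ge C_0K^5$, and $0<\varepsilon\le c_0/K$. Under the $\ell$-list loss, the class $[K]^d$ satisfies*

$$m_{\rm c}(\varepsilon)=\Theta\Big(\frac d{K\varepsilon}\Big),\qquad m_{\rm q}(\varepsilon)=\Theta\Big(\frac d{K\varepsilon\log^3K}\Big),\qquad m_{\rm q}^{\rm kn}(\varepsilon)=\Theta\Big(\frac d{K^2\varepsilon}\Big).$$

**Theorem 3 (One problem, every accuracy).** *There is a problem with a $\{0,1\}$-valued loss such that, as $\varepsilon\to0$,*

$$m_{\rm c}(\varepsilon)=\Theta(\varepsilon^{-5}),\qquad m_{\rm q}(\varepsilon)=\Theta\Big(\frac{\varepsilon^{-5}}{\log^3(1/\varepsilon)}\Big),\qquad m_{\rm q}^{\rm kn}(\varepsilon)=\Theta(\varepsilon^{-4}).$$

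The classical lower bounds in Theorems 2 and 3 hold even for learners that know the marginal.

## 3 Exclusion helps at inputs too light to observe

We begin with one input and $K\ge2$ labels. Take orthonormal vectors $|0\rangle$ and $|j,y\rangle$, for $j\ge1$ and $y\in[K]$. They represent no occurrence of the input, and $j$ occurrences with label $y$. For $z\in\mathbb C$, put

$$|z;y\rangle=e^{-|z|^2/2}\Big(|0\rangle+\sum_{j\ge1}\frac{z^j}{\sqrt{j!}}\,|j,y\rangle\Big).$$

Call a real polynomial $G(z)=\sum_jg_jz^j$ *admissible* if

$$g_0=1,\qquad \deg G<K,\qquad \sum_{j\ge1}j!\,g_j^2\le K/4 .$$

**Lemma 4 (Exclusion measurement).** *For every admissible $G$ there is a measurement with outcomes in $[K]$ that, for all $z$ and $y$, returns $y$ on the state $|z;y\rangle$ with probability*

$$E_G(z)=\frac{e^{-|z|^2}}K\Big(|G(z)|^2+\frac{|G(z)-1|^2}{(K-1)^2}\Big).$$

*Proof.* Let $\Pi_y$ project onto the span of $\{|j,y\rangle:j\ge1\}$. Define

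$$w_y=\sum_{j\ge1}g_j\sqrt{j!}\,|j,y\rangle,\qquad \bar w=\frac1K\sum_yw_y,\qquad v_y=\frac1{\sqrt K}\Big(|0\rangle+\frac K{K-1}(w_y-\bar w)\Big),$$

and let $\gamma=K/(K-1)^2$. The vectors $w_y-\bar w$ sum to zero, so

$$\sum_yv_yv_y^*=|0\rangle\langle0|+\gamma\sum_yw_yw_y^*-\gamma K\bar w\bar w^* .$$

Hence the operators

$$v_yv_y^*\quad(y\in[K]),\qquad \Pi_y-\gamma w_yw_y^*\quad(y\in[K]),\qquad \gamma K\bar w\bar w^*$$

sum to the identity. They are positive semidefinite because $\gamma\|w_y\|^2\le K^2/(4(K-1)^2)\le1$.

On an outcome of the first kind, return its index. On an outcome of the second kind, return any label other than its index. On the last outcome, return a uniformly random label.

Suppose the state is $|z;y\rangle$. An outcome of the second kind can only have index $y$, so it never returns $y$. Next, $\langle w_{y'}|z;y\rangle$ equals $e^{-|z|^2/2}(G(z)-1)$ if $y'=y$ and is zero otherwise. Thus the outcome $v_yv_y^*$ has probability $e^{-|z|^2}|G(z)|^2/K$. The last outcome has probability $e^{-|z|^2}|G(z)-1|^2/(K-1)^2$, and then returns $y$ with probability $1/K$. □

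The learner omits the returned label from its list. An input of amplitude $z$ has mass proportional to $|z|^2$, so the relevant quantity is

$$B_G(z)=|zG(z)|^2e^{-|z|^2}.$$

For every admissible $G$ and every $z$,

$$|z|^2E_G(z)\le\frac{3B_G(z)}K+\frac8{K^3},\qquad B_G(z)\le\sum_j(j+1)!\,g_j^2\le K^2.\tag{3}$$

The first bound uses $|G-1|^2\le2|G|^2+2$ and $|z|^2e^{-|z|^2}\le1$. The second uses Cauchy–Schwarz.

**Lemma 5 (Two filters).** *Consider $z=\alpha e^{i\varphi}$ with $\alpha\ge0$ and $|\varphi|\le K^{-1/2}$.*

1. *For each $\alpha$ there is an admissible $G$ with $B_G(z)\le4/K$ for all such $\varphi$.*
2. *There is one admissible $G$ with $B_G(z)=O(1/\log^3K)$ for all such $\alpha$ and $\varphi$.*

The first filter places a zero at $\alpha$. The second is a rescaled Chebyshev polynomial. Appendix A gives the calculations.

We now pass to many inputs. A *$(d,K)$-block* is a set of $d$ inputs together with a set of $K\ge2$ labels containing every value that $\mathcal H$ takes on those inputs. For each of these labels $y$, there must be an action "omit $y$" that has loss zero on the other $K-1$.

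**Proposition 6 (Learning on blocks).** *Fix blocks with disjoint input sets and parameters $(d_j,K_j)$, $1\le j\le J$, where $d_j\ge K_j^5$. For every $n\ge1$ there are learners with $n$ examples for which these blocks contribute at most the following to the expected error:*

$$\frac1n\sum_j\frac{d_j}{K_j}\quad\text{(classical)},\qquad O\Big(\frac1n\sum_j\frac{d_j}{K_j\log^3K_j}\Big)\quad\text{(quantum)},\qquad O\Big(\frac1n\sum_j\frac{d_j}{K_j^2}\Big)\quad\text{(quantum, known marginal)}.$$

The proof is in Appendix B. A Poisson number of quantum examples is a mixture of products of states $|\alpha_xe^{i\theta};h(x)\rangle$, with one random phase $\theta$ shared by all inputs. Lemma 5 requires this phase to be known approximately. The learner estimates it from half of the state, using the overlap with the uniform superposition over the block. If that overlap is too small to give an estimate, the amplitudes are so small that the choice $G\equiv1$ is already accurate enough.

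## 4 From quantum learning to classical transduction

A *rule* maps a labeled sample and a test input to a distribution over actions, and is symmetric in the sample. For a distribution $Q$ over actions, define the trimmed loss

$$L_\eta(Q,y)=\int_0^1\big(Q\{a:L(a,y)>r\}-\eta\big)_+\,dr .$$

We first turn a quantum learner into a rule with small trimmed leave-one-out loss. The analytic ingredient compares a measurement at amplitude zero with the same measurement at positive amplitudes.

**Lemma 7 (Extrapolation to zero amplitude).** *For each integer $k\ge1$ there is a finitely supported probability distribution $\nu$ on*

$$\Big\{a>0:\ \frac1{256k^3}\le a^2\le\frac k{64}\Big\}$$

*with the following property. Let $\phi\perp\chi$, with $\|\chi\|=1$ and $\|\phi\|^2=s\ge\max\{n,k\}$. Let $0\preceq M\preceq I$, and set*

$$\psi_a=\frac{\phi+a\chi}{\sqrt{s+a^2}},\qquad f(a)=\langle\psi_a^{\otimes n},M\psi_a^{\otimes n}\rangle .$$

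*Then $f(0)\le4\,\mathbb E_{a\sim\nu}f(a)+4e^{-k/2}$.*

The proof is in Appendix C.

**Proposition 8 (Erasing the test point).** *Let $\varepsilon\le1/2$, $0<\eta\le1/4$, and $k=\lceil2\log(8/\eta)\rceil$. Take either*

$$m_0=1+256k^3\Big(m_{\rm q}(\varepsilon)+\frac k\varepsilon\Big)\qquad\text{or}\qquad m_0=\frac{32\,m_{\rm q}^{\rm kn}(\varepsilon)}\eta+\frac1\varepsilon .$$

*There is a classical rule $Q$ such that every sequence $S=((x_i,y_i))_{i\le m}$ labeled by some $h\in\mathcal H$, with $m\ge m_0$, satisfies*

$$\frac1m\sum_{i=1}^mL_\eta\big(Q(S_{-i},x_i),y_i\big)\le32\varepsilon .$$

*Proof.* Write $Q_i=Q(S_{-i},x_i)$ and $L_j(g)=L(g(x_j),y_j)$. If $x_i$ occurs in $S_{-i}$, the rule knows $y_i$ and plays an action of loss zero. It remains to handle indices $i$ whose input occurs only once.

*Unknown marginal.* Fix a quantum learner with $n=m_{\rm q}(\varepsilon)$ examples. With $\nu$ from Lemma 7, define

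$$\sigma^2=\big(\mathbb E_\nu a^{-2}\big)^{-1},\qquad \mu(a)=\sigma^2\nu(a)/a^2 .$$

Then $\mu$ is a probability distribution, and $\mathbb E_\mu a^2=\sigma^2\ge1/(256k^3)$.

The rule draws $\alpha_j\sim\mu$ independently for $j\ne i$ and forms

$$\phi_i=\sum_x\Big(\sum_{j\ne i:\,x_j=x}\alpha_j^2\Big)^{1/2}|x,h(x)\rangle,\qquad s_i=\|\phi_i\|^2=\sum_{j\ne i}\alpha_j^2 .$$

This uses only the labels in $S_{-i}$. The choice of $m_0$ gives $s_i\ge n+k/\varepsilon$. Consider the following event for the learner's output $g$:

$$\mathcal E_i=\Big\{\sum_{j\ne i}\alpha_j^2L_j(g)\le\varepsilon s_i\Big\}.$$

The vector $\phi_i/\sqrt{s_i}$ is a valid quantum example, so $\mathcal E_i$ has probability at least $1/2$ when the learner receives $n$ copies of it. The rule samples $g$ from this output law conditioned on $\mathcal E_i$, and predicts $g(x_i)$.

Fix $r$ and $(\alpha_j)_{j\ne i}$. Apply Lemma 7 with $\phi=\phi_i$ and $\chi=|x_i,y_i\rangle$, taking $M$ to be the POVM element of the event $\mathcal E_i\cap\{L_i(g)>r\}$. This operator does not depend on the amplitude of $\chi$. Averaging over the weights and using $\nu(a)=a^2\mu(a)/\sigma^2$, we obtain

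$$Q_i\{a:L(a,y_i)>r\}\le\frac8{\sigma^2}\,\mathbb E\big[\alpha_i^2\,\mathbf 1_{\mathcal E_i}\mathbf 1\{L_i(g)>r\}\big]+8e^{-k/2}.\tag{4}$$

On the right, all $m$ weights are independent with law $\mu$. The predictor $g$ is the learner's output for the marginal proportional to $\sum_j\alpha_j^2\delta_{x_j}$. This experiment is the same for every $i$.

Since $8e^{-k/2}\le\eta$, integrating (4) over $r$ and summing over $i$ gives

$$\sum_iL_\eta(Q_i,y_i)\le\frac8{\sigma^2}\,\mathbb E\sum_i\alpha_i^2L_i(g)\mathbf 1_{\mathcal E_i}.$$

If no $\mathcal E_i$ holds, the inner sum is zero. If some $\mathcal E_i$ holds, then

$$\sum_j\alpha_j^2L_j(g)\le\varepsilon s_i+\alpha_i^2\le\varepsilon\sum_j\alpha_j^2+\frac k{64}.$$

As $m\sigma^2\ge k/\varepsilon$, the average trimmed loss is at most $8\varepsilon+k/(8m\sigma^2)\le9\varepsilon$.

*Known marginal.* Let $n=m_{\rm q}^{\rm kn}(\varepsilon)$ and $p=m^{-1}\sum_j\delta_{x_j}$. The rule knows $p$, so it knows the measurement that the quantum learner uses for $p$. Let $\psi=\psi_{p,h}$, and let $\psi_i$ be the quantum example for the empirical marginal of $S_{-i}$. Then

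$$\|\psi^{\otimes n}-\psi_i^{\otimes n}\|^2=2-2(1-1/m)^{n/2}\le2n/m .$$

For $0\preceq M\preceq I$ we have $\langle u,Mu\rangle\le2\langle v,Mv\rangle+2\|u-v\|^2$. So the probability of an event under either state is at most twice its probability under the other, plus $4n/m$.

Let $\mathcal E_i=\{\sum_{j\ne i}L_j(g)\le\varepsilon m\}$. It has probability at least $1/2$ under $\psi^{\otimes n}$, and hence at least $1/4-2n/m\ge1/8$ under $\psi_i^{\otimes n}$. The rule samples $g$ from the latter output law conditioned on $\mathcal E_i$, and predicts $g(x_i)$. Then

$$Q_i\{a:L(a,y_i)>r\}\le16\,\mathbb P_\psi\big(\mathcal E_i,\ L_i(g)>r\big)+32n/m ,$$

and $32n/m\le\eta$. As before, $\sum_iL_i(g)\mathbf 1_{\mathcal E_i}\le\varepsilon m+1\le2\varepsilon m$ for every $g$. Integrating and summing completes the proof. □

The choice of loss enters only when the trimming is removed.

**Lemma 9 (Rounding).** *Let $\kappa$ be as in Theorem 1 and $\eta=1/(2\kappa)$. For every distribution $Q$ over actions there is a distribution $Q'$ such that, for all labels $y$,*

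$$\mathbb E_{a\sim Q'}L(a,y)\le8L_\eta(Q,y)+\varepsilon .$$

**Lemma 10 (Leave-one-out to PAC).** *Suppose a rule has expected leave-one-out loss, averaged over the held-out index, at most $\rho$ on every realizable sequence of length at least $m_0$. Then, for $\varepsilon,\delta\le1/2$, a classical learner attains error $O(\rho+\varepsilon)$ with probability at least $1-\delta$ from $O(m_0+\log(1/\delta)/\varepsilon)$ examples.*

Both lemmas are proved in Appendix D.

*Proof of Theorem 1.* Apply Proposition 8 with $\eta=1/(2\kappa)$, so that $k=O(\log\kappa)$. Round each prediction by Lemma 9. The new rule has average leave-one-out loss at most $257\varepsilon$. Lemma 10, applied with the two values of $m_0$, gives (1) and (2). □

## 5 Matching lower bounds

Only one classical lower bound is needed. It follows the rare-input construction of Ehrenfeucht et al. (1989).

**Lemma 11.** *Suppose $\mathcal H$ realizes every labeling of some $d$ inputs by a finite label set $\mathcal Y'$. Suppose also that every action has loss one on at least a $1/K$ fraction of $\mathcal Y'$. If $K\ge2$, $d\ge K^5$, and $\varepsilon\le1/(8K)$, then*

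$$m_{\rm c}(\varepsilon)>\frac{d-1}{128K\varepsilon},$$

*even if the learner knows the marginal.*

*Proof.* Spread mass $8K\varepsilon$ evenly over $d-1$ light inputs, and put the rest on the remaining input. Draw the labels independently and uniformly from $\mathcal Y'$.

With at most $(d-1)/(128K\varepsilon)$ examples, the expected number of light draws is at most $(d-1)/16$. By Markov's inequality, at least half of the light inputs are unseen with probability at least $7/8$.

Condition on such a sample and on the learner's randomness. Mistakes at unseen light inputs are independent, and their expected number is at least $(d-1)/(2K)\ge31/4$. By the Chernoff bound, their number exceeds $(d-1)/(8K)$ except with probability $\exp(-\frac9{32}\cdot\frac{31}4)<1/8$. That many mistakes give error greater than $\varepsilon$. Some fixed target therefore causes failure with probability at least $3/4$. □

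*Proof of Theorem 2.* The domain of $[K]^d$ is one $(d,K)$-block. The three upper bounds follow from Proposition 6 and Markov's inequality. Lemma 11 gives the classical lower bound.

Choose $c_0$ so that Lemma 11 also applies at accuracy $C\varepsilon$. Theorem 1 with $\kappa=K$ and $\delta=1/4$ then gives

$$\frac d{K\varepsilon}=O\Big(m_{\rm q}(\varepsilon)\log^3K+\frac{\log^4K}\varepsilon\Big),\qquad \frac d{K\varepsilon}=O\Big(K\,m_{\rm q}^{\rm kn}(\varepsilon)+\frac1\varepsilon\Big).$$

For $C_0$ large, the condition $d\ge C_0K^5$ lets us absorb the last term of each bound into the left side. □

*Proof of Theorem 3.* For $j\ge1$ put $K_j=2^j$. Take disjoint input sets $\mathcal X_j$ of size $K_j^5$ and disjoint label sets $\mathcal Y_j$ of size $K_j$. Let $\mathcal H$ contain all maps that send each $\mathcal X_j$ into $\mathcal Y_j$. The actions are the lists $\mathcal Y_j\setminus\{y\}$ with $y\in\mathcal Y_j$, and the loss records whether the list misses the label.

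Let $J$ be least with $K_J\ge8/\varepsilon$. Use Proposition 6 on the first $J$ blocks. On later blocks omit a uniformly random label, which adds at most $\varepsilon/16$ to the expected error. The three sums in Proposition 6 are $O(K_J^4)$, $O(K_J^4/J^3)$, and $O(K_J^3)$. Markov's inequality gives the three upper bounds.

For the classical lower bound, apply Lemma 11 to the block with $1/(16\varepsilon)<K_j\le1/(8\varepsilon)$. The two quantum lower bounds follow from Theorem 1 with $\kappa=1/\varepsilon$, since its additive terms are $o(\varepsilon^{-5})$. □

## 6 Consequences and limitations

**Doubling the list removes the advantage.** Given a distribution $Q$ over $\ell$-lists, keep the labels that it includes with probability at least $1/2$. There are at most $2\ell$ of them, and the loss of this list is at most $4L_{1/4}(Q,y)$. By Proposition 8 and Lemma 10, a classical $2\ell$-list learner reaches error $O(\varepsilon)$ from $O(m_{\rm q}^{\rm kn}(\varepsilon)+\log(1/\delta)/\varepsilon)$ examples, where $m_{\rm q}^{\rm kn}$ refers to $\ell$-lists.

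**The minimax rate in the dimension survives.** The class $[4\ell]^d$ has $\ell$-DS dimension $d$. Under the $2\ell$-list loss it satisfies Lemma 11 with $K=2$. The previous paragraph therefore gives a quantum $\ell$-list lower bound of $\Omega(d/\varepsilon)$ once $d$ and $1/\varepsilon$ exceed universal constants. The advantage in Theorem 2 is a property of individual classes, and it disappears in the worst case over classes of a given dimension.

**What remains open.** Our separations are proved at constant confidence, and we do not determine the optimal quantum dependence on $\delta$. The condition $d\ge K^5$ supplies the phase reference and is not optimized. The classical simulation is not claimed to be efficient. We do not treat noisy or agnostic labels, because the extrapolation step multiplies the whole error by a constant. Finally, we determine the largest advantage over all classes, and not the advantage of each class.

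## 7 Conclusion

Quantum examples can reduce distribution-free realizable sample complexity by an unbounded factor. The saving appears when the learner only has to rule out one of many labels, because a small error amplitude can be cancelled by interference. An unknown marginal forces this cancellation to work across a range of amplitudes. Chebyshev polynomials give both the cancellation and its limit, and the two bounds meet at a cubic logarithm.

## A Proof of the filter lemma

For part 1, take $G\equiv1$ if $\alpha^2<4/K$, which gives $B_G(z)\le\alpha^2<4/K$. Otherwise take $G(z)=1-z/\alpha$. This polynomial is admissible, and

$$B_G(\alpha e^{i\varphi})=\alpha^2e^{-\alpha^2}|1-e^{i\varphi}|^2\le\varphi^2\le1/K .$$

For part 2, the choice $G\equiv1$ suffices when $K<36$. Otherwise let $k=\lfloor\log_{36}K\rfloor$ and $R=2\sqrt k$. With $T_k$ the Chebyshev polynomial of degree $k$, define

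$$P(z)=\frac R{2k^2}\big(1-T_k(1-2z/R)\big),\qquad G(z)=P(z)/z .$$

Since $T_k(1)=1$ and $T_k'(1)=k^2$, the function $G$ is a polynomial of degree $k-1$ with $G(0)=1$.

*Admissibility.* Write $T_k(1-2w)=\sum_jt_jw^j$. All roots of this polynomial are positive, so its coefficients alternate in sign. Hence $\sum_j|t_j|=T_k(3)\le6^k$. We have $g_j=-t_{j+1}/(2k^2R^j)$, and $\sqrt{j!}\le R^j$ for $j\le k$. Therefore

$$\Big(\sum_{j\ge1}j!\,g_j^2\Big)^{1/2}\le\sum_{j\ge1}\sqrt{j!}\,|g_j|\le\frac{6^k}{2k^2}\le\frac{\sqrt K}2 .$$

*Amplitudes $\alpha\le R$.* On $[0,R]$ we have $|P|\le R/k^2$. By Markov's polynomial inequality, differentiating a polynomial of degree at most $k$ multiplies its supremum norm on $[0,R]$ by at most $2k^2/R$. Expand $P$ at $\alpha$ and use $|z-\alpha|\le R|\varphi|\le R6^{-k}$. This gives

$$|P(z)|\le\frac R{k^2}\exp(2k^26^{-k})\le\frac R{k^2}e^{1/3}.$$

Thus $B_G(z)\le8/k^3$.

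*Amplitudes $\alpha=uR$ with $u\ge1$.* The coefficient bound gives

$$|P(z)|e^{-\alpha^2/2}\le\frac R{2k^2}\big(6ue^{-2u^2}\big)^k\le\frac R{2k^2}.$$

Thus $B_G(z)\le1/k^3$. Since $k=\Theta(\log K)$, part 2 follows. □

## B The quantum learner

We prove Proposition 6. The classical learner omits a wrong label at each observed input and a uniformly random label elsewhere. An input $x$ in a block with $K$ labels contributes at most $p(x)(1-p(x))^n/K\le1/(nK)$.

### B.1 Coherent states

For a Hilbert space $V$, let $\mathcal F(V)=\bigoplus_{N\ge0}\operatorname{Sym}^N(V)$. For $v\in V$, put

$$\operatorname{coh}(v)=e^{-\|v\|^2/2}\bigoplus_{N\ge0}\frac{v^{\otimes N}}{\sqrt{N!}} .$$

We use four standard facts.

1. For uniform $\theta$, the mixture of the states $\operatorname{coh}(e^{i\theta}v)$ equals the mixture of the states $(v/\|v\|)^{\otimes N}$ with $N\sim\operatorname{Poisson}(\|v\|^2)$. Averaging over $\theta$ removes the terms between different values of $N$.
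2. There is a unitary $\mathcal F(V_1\oplus V_2)\to\mathcal F(V_1)\otimes\mathcal F(V_2)$ that sends $\operatorname{coh}(v_1\oplus v_2)$ to $\operatorname{coh}(v_1)\otimes\operatorname{coh}(v_2)$.
3. Multiplying the $N$th summand by $e^{iN\omega}$ is a unitary that sends $\operatorname{coh}(v)$ to $\operatorname{coh}(e^{i\omega}v)$.
4. For $V=\mathbb C$, the operators $\pi^{-1}\operatorname{coh}(Z)\operatorname{coh}(Z)^*\,d^2Z$ form the heterodyne measurement. On $\operatorname{coh}(w)$ it returns $Z=w+\xi$, where $\mathbb P(|\xi|>t)=e^{-t^2}$.

### B.2 The algorithm

Draw $N\sim\operatorname{Poisson}(n/2)$. If $N>n$, output any predictor. By Chebyshev's inequality this has probability at most $2/n$. We therefore analyze the ideal experiment in which $N$ copies are always available, and add $2/n$ to the error.

Keep $N$ copies, and attach to each a qubit in the state $(|\mathrm{ref}\rangle+|\mathrm{sig}\rangle)/\sqrt2$. Put $\alpha_x=\sqrt{np(x)/4}$. By fact 1, we may assume that $\theta$ is uniform and that the state is

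$$\operatorname{coh}\Big(e^{i\theta}\sum_x\alpha_x\big(|x,h(x),\mathrm{ref}\rangle+|x,h(x),\mathrm{sig}\rangle\big)\Big).$$

Condition on $\theta$ and consider one $(d,K)$-block. Sums below run over its inputs and labels. By fact 2, the state has the following tensor factors. They come from mutually orthogonal subspaces, also across different blocks, and these subspaces do not depend on $p$ or $h$.

- The line spanned by the unit vector $(dK)^{-1/2}\sum_{x,y}|x,y,\mathrm{ref}\rangle$ gives the factor $\operatorname{coh}(Ae^{i\theta})$, where $A=(dK)^{-1/2}\sum_x\alpha_x$.
- For each $x$, the span of the vectors $|x,y,\mathrm{sig}\rangle$ gives the factor $|\alpha_xe^{i\theta};h(x)\rangle$. Here $|j,y\rangle$ stands for $|x,y,\mathrm{sig}\rangle^{\otimes j}$.

Let $t=\sqrt{3\log K}$. The learner acts on the block as follows.

1. Apply the heterodyne measurement to the first factor, obtaining $Z=Ae^{i\theta}+\xi$.
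2. If $|Z|<2t\sqrt K$, set $G_x\equiv1$ for all $x$. Otherwise take $G_x$ from Lemma 5. Use part 1 with $\alpha=\alpha_x$ if the marginal is known, and part 2 if it is not.
3. Rotate each signal factor by $-\arg Z$, using fact 3. Its amplitude becomes $z_x=\alpha_xe^{i\varphi}$, where $\varphi\in(-\pi,\pi]$ is congruent to $\theta-\arg Z$.
4. At each $x$, apply the measurement of Lemma 4 for $G_x$, extended arbitrarily to the orthogonal complement of the space used there. Omit the returned label.

### B.3 The error

Let $b=4/K$ for a known marginal, and let $b=O(1/\log^3K)$ be the bound in Lemma 5(2) otherwise. We bound $\Sigma=\sum_xB_{G_x}(z_x)$ in three cases.

If $|\xi|>t$, which has probability $K^{-3}$, then (3) gives $\Sigma\le dK^2$.

If $|\xi|\le t$ and $|Z|\ge2t\sqrt K$, then $\varphi$ is the angle between $Z$ and $Z-\xi$. So $|\varphi|\le\arcsin(1/(2\sqrt K))\le K^{-1/2}$, and Lemma 5 gives $\Sigma\le db$.

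If $|\xi|\le t$ and $|Z|<2t\sqrt K$, then $A\le3t\sqrt K$ and $G_x\equiv1$. Using $d\ge K^5$ and $3t\le4\sqrt K$,

$$\Sigma=\sum_x\alpha_x^2e^{-\alpha_x^2}\le\sum_x\alpha_x=A\sqrt{dK}\le3tK\sqrt d\le\frac{4d}K .$$

Together these cases give $\mathbb E\Sigma\le d(b+5/K)$. Since $p(x)=4|z_x|^2/n$, Lemma 4 and (3) bound the block's contribution to the expected error by

$$\frac4n\,\mathbb E\sum_x|z_x|^2E_{G_x}(z_x)\le\frac{4d}n\Big(\frac{3b}K+\frac{15}{K^2}+\frac8{K^3}\Big).$$

This is $O(d/(nK^2))$ for a known marginal and $O(d/(nK\log^3K))$ otherwise. Sum over the blocks. The extra $2/n$ is absorbed because $d_j\ge K_j^5$. □

## C Proof of the extrapolation lemma

Put $R=\sqrt k/8$ and $a_0=R/(k^2+1)$. Take the nodes

$$a_j=a_0+(R-a_0)\frac{1-\cos(j\pi/k)}2,\qquad 0\le j\le k .$$

They increase from $a_0$ to $R$, and they satisfy $1/(256k^3)\le a_j^2\le k/64$.

By Lagrange interpolation, every polynomial $P$ of degree at most $k$ satisfies

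$$P(0)=\sum_j\lambda_jP(a_j),\qquad \lambda_j=\prod_{i\ne j}\frac{a_i}{a_i-a_j}.$$

The sign of $\lambda_j$ is $(-1)^j$. The polynomial $T_k(1-2(a-a_0)/(R-a_0))$ takes the value $(-1)^j$ at $a_j$. Applying the identity to it gives

$$\Lambda:=\sum_j|\lambda_j|=T_k(1+2/k^2)\le T_k(\cosh(2/k))=\cosh2<4 .$$

Define $\nu(a_j)=|\lambda_j|/\Lambda$.

The function $f$ extends holomorphically to $|z|^2<s$ by

$$f(z)=\frac{\big\langle(\phi+\bar z\chi)^{\otimes n},\,M(\phi+z\chi)^{\otimes n}\big\rangle}{(s+z^2)^n},$$

where the inner product is conjugate-linear in its first argument. For $|z|\le2R$ we have $|z|^2\le k/16\le s/16$. Since $(1+u)/(1-u)\le e^{3u}$ on $[0,1/2]$ and $n\le s$,

$$|f(z)|\le\Big(\frac{s+|z|^2}{s-|z|^2}\Big)^n\le e^{3n|z|^2/s}\le e^{3k/16}.$$

Let $P$ be the Taylor polynomial of $f$ at zero of degree $k$. Cauchy's estimates on the circle $|z|=2R$ give

$$|f(a)-P(a)|\le e^{3k/16}\sum_{j>k}2^{-j}\le e^{-k/2}\qquad(0\le a\le R).$$

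Since $f(a_j)\ge0$, we conclude that

$$f(0)=P(0)\le\sum_j|\lambda_j|\big(f(a_j)+e^{-k/2}\big)\le4\,\mathbb E_\nu f+4e^{-k/2}.\qquad\square$$

## D Rounding and selection

### D.1 Proof of Lemma 9

*General losses.* Take $Q'=Q$. The layer-cake formula gives $\mathbb E_QL(a,y)\le L_\eta(Q,y)+\eta$, and $\eta=\varepsilon/2$.

*Lists.* Let $u(y)$ be the probability that a list drawn from $Q$ misses $y$. Then $L_\eta(Q,y)=(u(y)-\eta)_+$ and $\sum_y(1-u(y))\le\ell$. Define

$$\tau(y)=\min\big\{1,\ (1+2\eta-2u(y))_+\big\}.$$

If $\tau(y)>0$ then $u(y)<3/4$, so the support of $\tau$ has finite size $N$. We claim that $\sum_y\tau(y)\le\ell$. This is clear if $N\le\ell$. Otherwise, $u$ sums to at least $N-\ell$ on the support. Using $2\eta=1/(\ell+1)$ and $N\ge\ell+1$,

$$\sum_y\tau(y)\le N(1+2\eta)-2(N-\ell)=2\ell-\frac{N\ell}{\ell+1}\le\ell .$$

The polytope $\{\tau\in[0,1]^N:\sum_y\tau(y)\le\ell\}$ has integral vertices. So some distribution $Q'$ over $\ell$-lists has inclusion probabilities $\tau$. It misses $y$ with probability $1-\tau(y)\le2(u(y)-\eta)_+$.

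*Metrics.* Here $\eta=1/4$. Define

$$r(y)=\inf\big\{r\ge0:\ Q\{a:L(a,y)>r\}<1/2\big\}.$$

For $r<r(y)$, the integrand of $L_{1/4}(Q,y)$ is at least $1/4$. Hence $r(y)\le4L_{1/4}(Q,y)$.

Let $Q'$ be the point mass at a label $y^*$ with $r(y^*)\le\inf_yr(y)+\varepsilon$. Two balls of mass greater than $1/2$ intersect. The triangle inequality therefore gives, for every $y$,

$$L(y^*,y)\le r(y^*)+r(y)\le2r(y)+\varepsilon\le8L_{1/4}(Q,y)+\varepsilon .\qquad\square$$

### D.2 Proof of Lemma 10

Let $n=\lceil\max\{m_0,\log(4/\delta)/\varepsilon\}\rceil$, and draw examples $Z_1,\dots,Z_{2n}$. For $n\le t<2n$, consider the rule trained on $Z_1,\dots,Z_t$. Let $D_t$ be its loss on $Z_{t+1}$ and let $r_t$ be its population error, both averaged over its random action. We use the two martingales of Aden-Ali et al. (2023).

In the forward direction, $\mathbb E[e^{-D_t}\mid Z_1,\dots,Z_t]\le1-r_t/2\le e^{-r_t/2}$. Hence

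$$\mathbb E\exp\Big(\sum_t(r_t/2-D_t)\Big)\le1 .$$

In the backward direction, condition on the multiset $\{Z_1,\dots,Z_{t+1}\}$ and on $Z_{t+2},\dots,Z_{2n}$. By symmetry of the rule, this fixes every $D_{t'}$ with $t'>t$. The conditional mean of $D_t$ is an average leave-one-out loss, so it is at most $\rho$. Since $e^{D_t}\le1+2D_t$, iterating gives

$$\mathbb E\exp\Big(\sum_tD_t\Big)\le e^{2\rho n}.$$

Apply Markov's inequality to both displays. With probability at least $1-\delta/2$,

$$\frac1n\sum_tr_t\le4\rho+\frac{4\log(4/\delta)}n\le4(\rho+\varepsilon).$$

Now draw $T=\lceil\log_4(4/\delta)\rceil$ candidate predictors independently. For each one, choose $t$ uniformly and sample an action at every input from the corresponding rule. On the event above, each candidate has error greater than $16(\rho+\varepsilon)$ with probability at most $1/4$. So some candidate has error at most $16(\rho+\varepsilon)$, except with probability $\delta/4$.

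Finally we use Lemma 6 of Dewasurendra (2026). It states that among $T$ fixed predictors with losses in $[0,1]$, the empirical minimizer on $v$ fresh examples has error at most four times the smallest error plus $(24/v)\log(2T/\zeta)$, with probability at least $1-\zeta$. Take $v=n$ and $\zeta=\delta/4$. The selected predictor has error $O(\rho+\varepsilon)$ with probability at least $1-\delta$, and the learner uses $3n$ examples. □
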